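\documentclass[11pt, letterpaper]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tk}{\widetilde{\kappa}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{Sparse Convex Optimization via Restarted Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Sparse Convex Optimization} one looks for an $s$-sparse vector whose objective value is at most $\epsilon$ above
that of an unknown $s^*$-sparse target. Axiotis and Sviridenko proved that $s\geq s^*(12\tk+6)$ is enough, where $\tk$ is a
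\emph{Restricted Condition Number}. Their algorithm, \emph{Adaptively Regularized Hard Thresholding (ARHT)}, learns a regularizer as it runs,
and so does its deterministic successor. We give a one-page proof of the same guarantee with no regularizer at all.
The algorithm runs Orthogonal Matching Pursuit, keeps the largest entries of one iterate, and starts again from them.
Until the target value is reached, every restart shrinks the $\ell_1$ mass of the target outside the kept set by a constant factor.
The hypotheses and constants are those of the original theorem, while the algorithm is deterministic and saves two logarithmic factors
in the number of iterations. We also give a separate short proof for ARHT itself.
\end{abstract}

\section{Introduction}

\emph{Sparse Convex Optimization} asks for a vector with few non-zero entries on which a given convex function is small.
Feature selection and Compressed Sensing are standard examples. The problem is NP-hard already for Linear Regression \cite{Natarajan95},
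so algorithms are allowed more non-zero entries than the solution they compete with, and the question is how many more they need.

\paragraph{Sparse Optimization}
Let $f:\mathbb{R}^n\rightarrow\mathbb{R}$ have minimum value $B$, and write $\Delta=f(\vec{0})-B$.
For an unknown $s^*$-sparse \emph{target} $x^*$, which may be far from minimizing $f$, we want an $s$-sparse $x$ with
$f(x)\leq f(x^*)+\epsilon$. In terms of the restricted condition number $\kappa$,
\emph{Orthogonal Matching Pursuit (OMP)} achieves $s=O(s^*\kappa\log\frac{\Delta}{\epsilon})$ \cite{Natarajan95,SSZ10},
and methods that also remove entries achieve $s=O(s^*\kappa^2)$ \cite{SSZ10,JTK14}.

Axiotis and Sviridenko improved both bounds to $O(s^*\kappa)$. Their main theorem \cite[Theorem~3.1]{AS20} uses a condition number
$\tk\leq\kappa$ in which smoothness is measured only along $2$-sparse directions. It says that if
\begin{align}
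s\geq s^*\max\{4\tk+7,\,12\tk+6\}=s^*(12\tk+6), \label{hyp}
\end{align}
then ARHT finds such an $x$ with probability at least $1-\frac1n$, in
$O\left(s\log^2\frac{\Delta}{\epsilon}\log\left(n\log\frac{\Delta}{\epsilon}\right)\right)$ iterations.
An iteration costs a gradient evaluation and a constant number of minimizations over $s$ coordinates.
The same authors later obtained sparsity $O(s^*\kappa)$ with the deterministic \emph{Regularized IHT} algorithm \cite{AS22}.
Under a form of the Small-Set Expansion Hypothesis, \cite{LMW26} shows that no polynomial time algorithm can lower the exponent of $\kappa$.

\subsection{Our work}

In Section~\ref{sec:restart} we show that, under exactly the condition (\ref{hyp}), OMP with restarts finds the required solution
deterministically in $O(s\log\frac{\Delta}{\epsilon})$ iterations.
The proof follows a single number, the $\ell_1$ mass $r$ of $x^*$ outside the set from which OMP is started.
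Its key point is that every iterate $x$ satisfies
\[ \big(f(x)-f(x^*)\big)+\frac{\rho^-}{2}\norm{x-x^*}_2^2\leq r\norm{\nabla f(x)}_\infty, \]
where $\rho^-$ is the restricted strong convexity constant. If the first term is not positive, the problem is solved.
Otherwise a small gradient forces $x$ to be close to $x^*$, although $x^*$ need not be near a minimizer of $f$.
OMP does produce a small gradient, and the largest entries of that iterate are a better set to start from.

The theorem of \cite{AS20} can also be read as a statement about the particular algorithm ARHT.
Section~\ref{sec:arht} proves it in that form, with the same constants, probability and iteration bound.
The two sections are independent of each other, and neither uses a result from the papers cited here.

\subsection{Comparison to previous work}

\paragraph{Adaptive Regularization}
The two earlier proofs of the $O(s^*\kappa)$ bound that we know of rest on a dichotomy: either a step decreases a regularized objective,
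or a noticeable part of the regularizer lies on the target support.
In \cite{AS20} the second case is handled by random sampling, an invariant on the number of regularized entries and a martingale
concentration inequality, followed by repetition and a binary search for $f(x^*)$.
In \cite{AS22} it is handled by fractional weights, whose decrease has to be accounted for both on the target support and in total.
That analysis asks for $s\geq(128\kappa+2)s^*$ and uses smoothness along $(s+s^*)$-sparse directions, so it does not recover (\ref{hyp}).
Section~\ref{sec:restart} needs neither the dichotomy nor any of these devices.
Section~\ref{sec:arht} keeps the strategy of \cite{AS20}. There we only shorten the main calculation and replace the martingale by an expectation.

\paragraph{Restarts and Pruning}
The ingredients of Section~\ref{sec:restart} are known separately.
The $O(1/t)$ rate of OMP in terms of the $\ell_1$ norm of the target is from \cite{SSZ10}.
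Spending the second half of a run to obtain a small gradient is a standard device \cite{Nesterov12}.
Growing and pruning a support in turn is the pattern of CoSaMP \cite{CoSaMP} and of coarsening in adaptive wavelet methods \cite{CDD01},
and \cite{JTK14} exploits the gain from keeping more than $s^*$ entries.
The closest scheme we know is that of \cite{JKT20}, which restarts mirror descent from a hard thresholded iterate and contracts an $\ell_1$ error
in every stage; \cite{Garber25} gives a single-loop relative with sparse updates.
These two works assume that the minimizer of the convex problem is itself sparse, or pay an additive error when it is not.
What we add is that, with OMP as the inner method, such a scheme competes with an \emph{arbitrary} sparse target,
and the length of a stage becomes the sparsity bound.

\paragraph{Runtime discussion}
Each of our iterations uses one gradient and one minimization over at most $s$ coordinates.
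The algorithm is not given $s^*$, $f(x^*)$, or the smoothness and strong convexity constants.
We claim no speedup over Regularized IHT, which takes $O(\kappa\log\frac{\Delta}{\epsilon})$ gradient steps and solves no inner problems.

\section{Preliminaries}

\subsection{Definitions}
Let $[n]=\{1,\dots,n\}$ and let $\vec{1}_i$ be the $i$-th standard basis vector.
For $R\subseteq[n]$, the vector $x_R$ agrees with $x$ on $R$ and is zero elsewhere.
A vector is \emph{$m$-sparse} if it has at most $m$ non-zero entries.
Logarithms are natural, and inside $O(\cdot)$ they are taken to be at least $1$.

\begin{definition}[Restricted Condition Number]
For differentiable $f$, let $\rho_m^-$ be the largest and $\rho_m^+$ the smallest constant such that
\[ \frac{\rho_m^-}{2}\norm{y-x}_2^2\leq f(y)-f(x)-\langle\nabla f(x),y-x\rangle\leq\frac{\rho_m^+}{2}\norm{y-x}_2^2 \]
whenever $y-x$ is $m$-sparse. We refer to the two inequalities as \emph{strong convexity} and \emph{smoothness}.
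Following \cite{AS20}, we write $\rho^+=\rho_2^+$, $\rho^-=\rho_{s+s^*}^-$, $\tk=\rho^+/\rho^-$ and $\kappa=\rho_{s+s^*}^+/\rho^-$.
We assume $\rho^->0$ and $\rho^+<\infty$. Note that $\tk\geq1$.
\end{definition}

\begin{definition}[$S$-restricted minimizer]
The \emph{$S$-restricted minimizer} of a function is its minimizer among the vectors supported on $S$.
For the functions below and $|S|\leq s$ it exists by strong convexity, and the gradient at it vanishes on $S$.
\end{definition}

\begin{remark}
Throughout, $1\leq s^*\leq s\leq n$, and $S^*$ is a set of size $s^*$ that contains the support of $x^*$.
We assume $\Delta>\epsilon$, since otherwise $\vec{0}$ is a valid answer. Ties are broken arbitrarily.
\end{remark}

\subsection{Algorithms}
\emph{OMP started from $K\subseteq[n]$} sets $S^0=K$ and computes, for $t=0,1,\dots$,
\[ x^t=\text{the $S^t$-restricted minimizer of $f$},\qquad
S^{t+1}=S^t\cup\Big\{\underset{i\in[n]}{\mathrm{argmax}}\ |\nabla_i f(x^t)|\Big\}. \]
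Each value of $t$ counts as one iteration. ARHT is recalled in Section~\ref{sec:arht}.

\section{Restarted Orthogonal Matching Pursuit}
\label{sec:restart}

\subsection{Overview and Main Theorem}

Algorithm~\ref{alg:restart} works in phases. About a fifth of the sparsity budget holds a set $K$ inherited from the previous phase,
and OMP fills the rest. We measure a starting set by its \emph{missing mass}
\[ r(K)=\norm{x^*_{S^*\backslash K}}_1 . \]
A restart may well increase $f$. It is $r(K)$ that improves from one phase to the next.

\begin{algorithm}[h!]
\caption{Restarted OMP, with sparsity $s$ and $P$ phases}\label{alg:restart}
\begin{algorithmic}[1]
\STATE $\ell\leftarrow\lfloor 2s/5\rfloor$,\quad $k\leftarrow s-2\ell$,\quad $K\leftarrow\emptyset$
\FOR{$p=1\dots P$}
\STATE compute the iterates $x^0,\dots,x^{2\ell}$ of OMP started from $K$
\STATE $z\leftarrow$ the one among them with the smallest $\norm{\nabla f(x^t)}_\infty$
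\STATE $K\leftarrow$ the indices of the $k$ entries of $z$ of largest magnitude
\ENDFOR
\STATE {\bf return} the iterate with the smallest value of $f$ over all phases
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{main_theorem}
Let $x^*$ be any $s^*$-sparse vector and let $s\geq s^*(12\tk+6)$.
With $P=\left\lceil16\log\frac{\Delta}{\epsilon}\right\rceil$, Algorithm~\ref{alg:restart} returns an $s$-sparse $x$ with
$f(x)\leq f(x^*)+\epsilon$, after at most $sP=O\left(s\log\frac{\Delta}{\epsilon}\right)$ iterations.
\end{theorem}

The proof has two components, both proved in Section~\ref{sec:lemmas}.
The first passes from a small missing mass to a vector near $x^*$, and the second passes back.

\begin{lemma}[Growing]
\label{grow}
If a phase starts from $K$ and all its iterates satisfy $f(x^t)>f(x^*)$, then
\[ f(x^\ell)-f(x^*)\leq\frac{2\rho^+}{\ell}\,r(K)^2
\qquad\text{and}\qquad
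\norm{z-x^*}_2^2\leq\frac{4\tk}{\ell}\,r(K)^2 . \]
\end{lemma}

\begin{lemma}[Pruning]
\label{prune}
If $K'$ indexes the $k>s^*$ entries of largest magnitude of a vector $z$, then
\[ \left(\frac{1}{s^*}-\frac1k\right)r(K')^2\leq\norm{z-x^*}_2^2 . \]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main_theorem}]
A phase has $2\ell+1\leq s$ iterates, each with at most $k+2\ell=s$ non-zero entries.
We may assume that $x^*$ is the $S^*$-restricted minimizer of $f$, as this can only lower $f(x^*)$.
We may also assume that every iterate has value above $f(x^*)$, as otherwise we are done.

Let $r_p$ be the missing mass at the start of phase $p$.
Since $\langle\nabla f(x^*),x^*\rangle=0$, strong convexity gives $\frac{\rho^-}{2}\norm{x^*}_2^2\leq f(\vec{0})-f(x^*)\leq\Delta$,
so $r_1^2=\norm{x^*}_1^2\leq 2s^*\Delta/\rho^-$.
Since $k\geq s/5$, we have $\frac{1}{s^*}-\frac1k\geq\frac{12\tk+6}{s}-\frac5s\geq\frac{12\tk}{s}$, and the two lemmas give
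\[ r_{p+1}^2\leq\frac{s}{12\tk}\cdot\frac{4\tk}{\ell}\,r_p^2=q\,r_p^2,\qquad\text{where } q=\frac{s}{3\ell}. \]
Here $q\leq\frac{15}{16}$, because $s\geq18$ implies $\ell\geq\frac{2s-4}{5}\geq\frac{16s}{45}$.
Finally, Lemma~\ref{grow} and $4\tk s^*\leq s/3$ show that in the last phase
\[ f(x^\ell)-f(x^*)\leq\frac{2\rho^+}{\ell}\,q^{P-1}r_1^2\leq\frac{4\tk s^*}{\ell}\,q^{P-1}\Delta
\leq q^P\Delta\leq e^{-P/16}\Delta\leq\epsilon. \qedhere \]
\end{proof}

\subsection{Growing and Pruning the Support}
\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{grow}]
Write $r=r(K)$, $e_t=f(x^t)-f(x^*)>0$ and $\gamma_t=\norm{\nabla f(x^t)}_\infty$.
If $i$ is the index selected at $x^t$, then $x^{t+1}$ is at least as good as $x^t-\frac{1}{\rho^+}\nabla_i f(x^t)\vec{1}_i$. By smoothness,
\begin{align}
e_t-e_{t+1}\geq\frac{\gamma_t^2}{2\rho^+}. \label{descent}
\end{align}
The gradient at $x^t$ vanishes on $S^t$, which contains both $K$ and the support of $x^t$.
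As $x^t-x^*$ is $(s+s^*)$-sparse, strong convexity gives
\begin{align}
e_t+\frac{\rho^-}{2}\norm{x^t-x^*}_2^2\leq\langle\nabla f(x^t),x^t-x^*\rangle
=-\langle\nabla f(x^t),x^*_{S^*\backslash K}\rangle\leq\gamma_t\,r. \label{gap}
\end{align}
In particular $0<e_{t+1}\leq e_t\leq\gamma_t r$, and so
\[ \frac{1}{e_{t+1}}-\frac{1}{e_t}\geq\frac{e_t-e_{t+1}}{e_t^2}\geq\frac{1}{2\rho^+r^2}. \]
Summing over $0\leq t<\ell$ gives $e_\ell\leq2\rho^+r^2/\ell$, which is the first claim.
Now let $\gamma=\norm{\nabla f(z)}_\infty=\min_t\gamma_t$. Summing (\ref{descent}) over $\ell\leq t<2\ell$ gives
\[ \frac{\ell\gamma^2}{2\rho^+}\leq e_\ell-e_{2\ell}\leq\frac{2\rho^+r^2}{\ell}, \]
that is, $\gamma\leq2\rho^+r/\ell$. By (\ref{gap}) at the iterate $z$, we get $\norm{z-x^*}_2^2\leq2\gamma r/\rho^-\leq4\tk r^2/\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{prune}]
Let $h=z-x^*$ and $\theta=\min_{i\in K'}|z_i|$.
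Every $i\in S^*\backslash K'$ has $|x_i^*|\leq|h_i|+\theta$.
The set $K'\backslash S^*$ has at least $k-s^*$ elements, and each has $|h_i|=|z_i|\geq\theta$. By Cauchy--Schwarz,
\[ r(K')\leq\norm{h_{S^*}}_1+s^*\theta
\leq\sqrt{s^*}\norm{h_{S^*}}_2+\frac{s^*}{\sqrt{k-s^*}}\norm{h_{K'\backslash S^*}}_2
\leq\sqrt{\frac{s^*k}{k-s^*}}\,\norm{h}_2 . \qedhere \]
\end{proof}

This completes the proof of Theorem~\ref{main_theorem}.

\subsection{A Corollary of the Proof}

For the matrix version of the problem, \cite[Theorem~1.2]{AS22} obtains rank $O(s^*(\kappa+\log\frac{\Delta}{\epsilon}))$,
and its authors suggest that the logarithm is unnecessary. The argument above confirms this.

\begin{corollary}[Low rank optimization]
Let $f:\mathbb{R}^{m\times n}\rightarrow\mathbb{R}$ be $\rho^+$-smooth and $\rho^-$-strongly convex in the Frobenius norm,
let $\kappa=\rho^+/\rho^-$, and let $X^*$ have rank at most $s^*$.
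Then $O(s^*\kappa\log\frac{\Delta}{\epsilon})$ greedy iterations find an $X$ of rank $O(s^*\kappa)$ with $f(X)\leq f(X^*)+\epsilon$.
\end{corollary}
\begin{proof}
Let $\ell=\lceil64\kappa s^*\rceil$. A phase starts from the column space $U$ and row space $V$ of a matrix $C$ of rank at most $s^*$, initially $0$.
For $t=0,\dots,2\ell$, let $X^t$ minimize $f$ over the matrices with columns in $U$ and rows in $V$,
and then extend $U$ and $V$ by a top pair of singular vectors of $\nabla f(X^t)$. Every iterate has rank at most $s^*+2\ell$.
As before, assume that $X^*$ minimizes $f$ over its own column and row spaces, and that all iterates have value above $f(X^*)$.

Let $\gamma_t$ be the spectral norm of $\nabla f(X^t)$ and $r$ the nuclear norm of $X^*-C$.
A step along the singular pair gives (\ref{descent}), and $\langle\nabla f(X^t),X^t-C\rangle=0$ gives
$e_t+\frac{\rho^-}{2}\norm{X^t-X^*}_F^2\leq\gamma_t r$.
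Lemma~\ref{grow} used nothing else, so it holds with $Z$ the iterate of smallest $\gamma_t$.
Start the next phase from a best rank-$s^*$ approximation $C'$ of $Z$.
Then $X^*-C'$ has rank at most $2s^*$ and Frobenius norm at most $2\norm{Z-X^*}_F$, so its squared nuclear norm is at most
$8s^*\cdot4\kappa r^2/\ell\leq r^2/2$.
Initially $r^2\leq2s^*\Delta/\rho^-$, so in phase $P$ we have $f(X^\ell)-f(X^*)\leq2^{-P}\Delta$.
\end{proof}

\section{Analysis of Adaptively Regularized Hard Thresholding (ARHT)}
\label{sec:arht}

\subsection{Overview and Main Theorem}

This section treats the original algorithm and is not needed for Theorem~\ref{main_theorem}.
Algorithm~\ref{alg:arht} is ARHT from \cite{AS20}, with its accuracy parameters substituted and its loop counts rounded up. It uses
\[ g_R(x)=f(x)+\frac{\rho^+}{2}\norm{x_R}_2^2\qquad\text{and}\qquad\Lambda=\log\frac{3\Delta}{\epsilon}>1 . \]

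\begin{algorithm}[h!]
\caption{ARHT \cite{AS20}}\label{alg:arht}
\begin{algorithmic}[1]
\STATE {\bf function} $\mathrm{core}(\mathrm{opt})$, in which $x$ always denotes the $S$-restricted minimizer of $g_R$
\STATE $R\leftarrow[n]$,\quad $S\leftarrow[s]$
\FOR{$\lceil2s\Lambda\rceil$ iterations}
\STATE {\bf if} the $S$-restricted minimizer of $f$ has value at most $\mathrm{opt}$ {\bf then return} it
\STATE $i\leftarrow\mathrm{argmax}_{i\in[n]}|\nabla_i g_R(x)|$,\quad $j\leftarrow\mathrm{argmin}_{j\in S}|x_j|$
\STATE $S'\leftarrow(S\cup\{i\})\backslash\{j\}$,\quad $x'\leftarrow$ the $S'$-restricted minimizer of $g_R$
\IF{$g_R(x)-g_R(x')\geq\frac1s\left(g_R(x)-\mathrm{opt}\right)$}
\STATE $S\leftarrow S'$ \hfill(\emph{Type 1})
\ELSE
\STATE delete from $R$ one index $u$, drawn proportionally to $x_u^2$ (none if $x_R=\vec{0}$) \hfill(\emph{Type 2})
\ENDIF
\ENDFOR
\STATE {\bf return} $x$
\medskip
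\STATE {\bf function} $\mathrm{ARHT}$
\STATE $\mathrm{low}\leftarrow B$,\quad $y\leftarrow\vec{0}$
\WHILE{$f(y)-\mathrm{low}>\epsilon$}
\STATE $\mathrm{opt}\leftarrow(\mathrm{low}+f(y))/2$
\STATE $w\leftarrow$ the best, under $f$, of $\vec{0}$ and $\lceil5\log(6n\Lambda)\rceil$ independent runs of $\mathrm{core}(\mathrm{opt})$
\STATE {\bf if} $f(w)>\mathrm{opt}+\epsilon/3$ {\bf then} $\mathrm{low}\leftarrow\mathrm{opt}$ {\bf else} $y\leftarrow w$
\ENDWHILE
\STATE {\bf return} $y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Theorem 3.1 of \cite{AS20}]
\label{arht_theorem}
Let $x^*$ be any $s^*$-sparse vector and let $s\geq s^*(12\tk+6)$.
With probability at least $1-\frac1n$, ARHT returns an $s$-sparse $y$ with $f(y)\leq f(x^*)+\epsilon$.
It performs $O(s\Lambda^2\log(n\Lambda))$ iterations.
\end{theorem}

The reduction to a single run of the core routine is the one in \cite{AS20}.

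\begin{lemma}[Core routine]
\label{core}
If (\ref{hyp}) holds and $\mathrm{opt}\geq f(x^*)$, then with probability at least $\frac25$ the value of $f$ at the output of
$\mathrm{core}(\mathrm{opt})$ is at most $\mathrm{opt}+\epsilon/3$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{arht_theorem}]
All vectors produced are $s$-sparse.
A round of the while loop takes $d=f(y)-\mathrm{low}>\epsilon$ to at most $\frac d2+\frac\epsilon3\leq\frac56d$.
So there are at most $1+6\log\frac\Delta\epsilon\leq6\Lambda$ rounds, which gives the iteration bound.
By Lemma~\ref{core}, a round sets $\mathrm{low}$ to a value above $f(x^*)$ with probability at most
$(3/5)^{5\log(6n\Lambda)}\leq\frac{1}{6n\Lambda}$.
With probability at least $1-\frac1n$ no round does so, and then at the end $f(y)\leq\mathrm{low}+\epsilon\leq f(x^*)+\epsilon$.
\end{proof}

\subsection{Counting Type 2 Iterations}

\begin{proof}[Proof of Lemma~\ref{core}]
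Let $G=g_R(x)-\mathrm{opt}$. In an iteration that does not return, $G\geq f(x)-\mathrm{opt}>0$.
A Type~1 iteration therefore strictly lowers $g_R(x)$, which forces $i\notin S$. Hence $|S|=s$ throughout.

Let $N$ be the number of Type~2 iterations and let $M=s^*(4\tk+5)\leq s\Lambda$.
Initially $G\leq f(\vec{0})-\mathrm{opt}\leq\Delta$. A Type~1 iteration takes $G$ to at most $(1-\frac1s)G$, and a Type~2 iteration does not increase it.
So if $N\leq M$, the routine either returns early, or makes at least $s\Lambda$ Type~1 iterations and ends with
$f(x)-\mathrm{opt}\leq G\leq e^{-\Lambda}\Delta=\epsilon/3$. It remains to show that $\Pr[N>M]\leq\frac35$.

Consider a Type~2 iteration preceded by at most $M$ others of that type, and put
\[ a=\norm{x_{R\cap S^*}}_2^2,\qquad b=\norm{x_{R\backslash S^*}}_2^2,\qquad\gamma=\norm{\nabla g_R(x)}_\infty . \]
In $\nabla f(x)=\nabla g_R(x)-\rho^+x_R$, the first term vanishes on $S$ and the second vanishes off $S$.
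Apply strong convexity, complete the square in the coordinates of $S^*$, and drop the quadratic term in the others:
\[ f(x)-f(x^*)\leq\sum_{u\in S^*}\frac{(\nabla_u f(x))^2}{2\rho^-}+\sum_{u\notin S^*}x_u\nabla_u f(x)
\leq\frac{s^*\gamma^2+(\rho^+)^2a}{2\rho^-}-\rho^+b . \]
Adding $\frac{\rho^+}{2}(a+b)$ and using $\mathrm{opt}\geq f(x^*)$, we get
\begin{align}
G\leq\frac{s^*\gamma^2}{2\rho^-}+\frac{\rho^+}{2}\big((\tk+1)a-b\big). \label{upper}
\end{align}
Next, $g_R$ is $2\rho^+$-smooth along $2$-sparse directions, $\nabla_jg_R(x)=0$, and $i\notin S$ unless $\gamma=0$.
Comparing $x'$ with $x-x_j\vec{1}_j-\frac{1}{2\rho^+}\nabla_ig_R(x)\vec{1}_i$, the Type~2 condition gives
\[ \frac{\gamma^2}{4\rho^+}-\rho^+x_j^2\leq g_R(x)-g_R(x')<\frac Gs . \]
The set $(S\cap R)\backslash S^*$ has at least $s-M-s^*\geq8\tk s^*$ elements, so $8\tk s^*x_j^2\leq b$.
Multiplying the last display by $2\tk s^*\leq s$ thus gives $\frac{s^*\gamma^2}{2\rho^-}<G+\frac{\rho^+b}{4}$.
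Together with (\ref{upper}), this yields $b<2(\tk+1)a$.
So the deleted index lies in $S^*$ with probability $\frac{a}{a+b}>\frac{1}{2\tk+3}$.

This bound holds, conditionally on the past, for each of the first $m=\lfloor M\rfloor+1$ Type~2 iterations that occur.
At most $s^*$ indices of $S^*$ are ever deleted. Taking expectations,
\[ s^*\geq\sum_{v=1}^m\frac{\Pr[N\geq v]}{2\tk+3}\geq\frac{M\Pr[N>M]}{2\tk+3}, \]
and therefore $\Pr[N>M]\leq\frac{2\tk+3}{4\tk+5}\leq\frac35$.
\end{proof}

\end{document}
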